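# Hardness of Recognizing S-Perfect Graphs and Their Tractable Superclasses

Claude

*Autonomous unpublished manuscript*

A graph is *S-perfect* if its traveling salesman polytope is described by the degree equations and the nonnegativity, subtour elimination and simple domino parity inequalities. Fleischer, Letchford and Lodi showed that the traveling salesman problem is polynomially solvable on these graphs, and asked which graphs they are. We prove that recognizing them is coNP-complete, even among planar bipartite graphs of maximum degree three. We then show that passing to a superclass does not help. Unless NP ⊆ P/poly, no class of graphs contains the S-perfect graphs, is recognizable in polynomial time, and admits a polynomial-time algorithm for the traveling salesman problem. Both results already hold for the graphs whose subtour elimination polytope is integral. We also prove the analogue of the second result for set covering and ideal matrices.

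*Key words:* traveling salesman problem; integral polyhedra; S-perfect graphs; computational complexity

## 1. Introduction

In the *symmetric traveling salesman problem* (STSP) on a simple graph $G=(V,E)$, each edge has a cost, and one seeks a cheapest Hamiltonian cycle, or *tour*, of $G$. Write $\delta(S)$ for the set of edges leaving $S\subset V$, and $x(F)$ for $\sum_{e\in F}x_e$. The incidence vectors of tours are the integral solutions of

$$x(\delta(\{i\}))=2\qquad (i\in V),\tag{1}$$

$$x(\delta(S))\ge 2\qquad (\emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\ge 0\qquad (e\in E).\tag{3}$$

Their convex hull is denoted by STSP($G$), and the *subtour elimination polytope* (1)–(3) by SEP($G$). The *Chvátal closure* SEP($G$)′ consists of the points that satisfy $cx\le\lfloor\gamma\rfloor$ whenever $c$ is integral and $cx\le\gamma$ is valid for SEP($G$).

Fleischer et al. [8] gave a polynomial-time separation algorithm for the *simple domino parity* (simple DP) inequalities, a superclass of the simple comb inequalities. To obtain one, take some of the equations (1) and some *simple tooth* inequalities

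$$2x(E(S))+x(E(i:S))\le 2|S|-1\qquad(1\le |S|\le |V|-2,\ i\notin S),$$

add them, halve, and round down. Here $E(S)$ is the set of edges inside $S$, and $E(i:S)$ is the set of edges between $i$ and $S$. Let S($G$) be the set of points of SEP($G$) that satisfy all simple DP inequalities. Since the tooth inequalities are valid for SEP($G$),

$$\mathrm{STSP}(G)\subseteq \mathrm{SEP}(G)'\subseteq \mathrm S(G)\subseteq \mathrm{SEP}(G).\tag{4}$$

**Definition 1.1.** A graph $G$ is *S-perfect* [8] if S($G$) = STSP($G$). It is *subtour-perfect* if SEP($G$) = STSP($G$).

By (4), subtour-perfect graphs are S-perfect. The separation algorithm makes the STSP polynomially solvable on S-perfect graphs, and [8, §6] raises the problem of determining these graphs. One might hope for the situation of perfect graphs, for which both stable set optimization (Grötschel et al. [12]) and recognition (Chudnovsky et al. [3]) are polynomial.

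The closest earlier results that we know of are as follows, in order of appearance.

- Papadimitriou and Yannakakis [18] proved that it is coNP-hard to decide whether a linear system defines an integral polyhedron.
- Fonlupt and Naddef [9] studied the *graphical* problem, in which vertices and edges may be revisited. They characterized, by excluded minors, the graphs for which (2) and (3) give a complete description.
- Ding et al. [6] proved that it is coNP-complete to decide whether a 0-1 matrix $A$ is *ideal*, that is, whether $\{w\ge0:Aw\ge\mathbf 1\}$ is integral.
- Brugger and Schulz [2] proved that it is NP-hard to decide whether the $\{0,\frac12\}$-closure of a general linear system is integral.
- Finet and Drouin-Touchette [7] proved that separating comb inequalities is NP-hard. As they explain, this does not automatically extend to larger classes of inequalities.

Let $\mathcal G$ be the class of planar bipartite graphs of maximum degree three. Our first theorem shows that the S-perfect graphs have no good characterization unless NP = coNP.

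**Theorem 1.1.** *Recognizing S-perfect graphs is coNP-complete, even among the Hamiltonian graphs in $\mathcal G$. Indeed, it is NP-hard to distinguish such graphs with* SEP($G$) = STSP($G$) *from those with* SEP($G$)′ ≠ STSP($G$).

The hardness therefore persists if the simple DP inequalities are replaced by the 2-matching, comb or general DP inequalities (Letchford [16]), or by any other class of Chvátal–Gomory cuts for SEP($G$).

Such a theorem leaves an obvious way forward. Just as [8] handles simple combs by separating a superclass, one could look for a larger class of graphs that is easy to recognize and on which the STSP remains easy, perhaps by a different algorithm. Hardness of recognition does not exclude this. For instance, the hard matrices of Ding et al. have two 1s per column. That property is trivial to test, and it turns set covering into the polynomially solvable edge cover problem. Our main theorem rules out this approach.

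**Theorem 1.2.** *Let $\mathcal C$ be a class of graphs containing every subtour-perfect graph in $\mathcal G$, such as any superclass of the S-perfect graphs. Suppose that the STSP with 0-1 costs is polynomially solvable on $\mathcal C$.*

(i) *If membership in $\mathcal C$ is in* P, *then* NP ⊆ P/poly.

(ii) *If membership in $\mathcal C$ is in* NP, *then* coNP ⊆ NP/poly.

Either conclusion collapses the polynomial hierarchy (Karp and Lipton [13], Yap [19]).

The proof also covers classes of cutting planes yet to be discovered. In the spirit of Karp and Papadimitriou [14], call a class of valid STSP inequalities *certifiable* if its members have encoding length polynomial in $|V|$ and membership in the class is in NP.

**Corollary 1.1.** *Fix a certifiable class of valid inequalities. Unless* coNP ⊆ NP/poly, *the set of graphs $G$ for which these inequalities and* (1)–(3) *describe* STSP($G$) *is not in* NP.

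Finally, the method yields a result about set covering.

**Theorem 1.3.** *Let $\mathcal C$ be a class of 0-1 matrices containing all ideal matrices, on which set covering with 0-1 costs is polynomially solvable. Then statements* (i) *and* (ii) *of Theorem 1.2 hold for $\mathcal C$.*

The main idea is to build one graph from *two* formulas, $\varphi$ and $\psi$. If $\varphi$ is unsatisfiable, the graph is subtour-perfect, whatever $\psi$ may be. A satisfying assignment of $\varphi$, on the other hand, reveals a spanning subgraph that is Hamiltonian exactly when $\psi$ is satisfiable. Thus either the recognition algorithm must deal with $\varphi$, or the optimization algorithm must deal with $\psi$.

In §2, we realize certain polytopes of fractional orientations as subtour elimination polytopes. In §3, we encode $\varphi$ as a planar path problem, and in §4 we use it to build the graph. Theorems 1.1 and 1.2 and the corollary are proved in §5, and some remarks follow in §6. Theorem 1.3 is proved in the appendix.

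## 2. Orientation polytopes as subtour polytopes

Billera and Sarangarajan [1] showed that every 0-1 polytope is affinely equivalent to a face of an asymmetric traveling salesman polytope. We need a construction that controls the whole of the *relaxation*, including its fractional vertices.

**Definition 2.1.** A *network* $N$ is a connected loopless plane multigraph with at least two nodes, each designated as a *demand* node or a *uniform* node. Its edges are called *links*. The polytope $Q(N)$ has a variable $z(v,\alpha)\ge0$ for each link $\alpha$ and each end $v$ of $\alpha$, and is defined by

$$z(u,\alpha)+z(v,\alpha)=1\quad\text{for each link }\alpha=uv,\tag{5}$$

$$\operatorname{out}(v):=\sum_{\alpha\ni v}z(v,\alpha)\ge1\quad\text{for each demand node }v,\tag{6}$$

$$z(v,\alpha)=z(v,\beta)\quad\text{for each uniform node }v\text{ and links }\alpha,\beta\ni v.\tag{7}$$

We read $z(v,\alpha)$ as the extent to which $\alpha$ is directed away from $v$. The integral points of $Q(N)$ are then the *feasible orientations*: no demand node is a sink, and each uniform node is a source or a sink.

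**Theorem 2.1.** *Given a network $N$, one can construct in polynomial time a graph $G(N)\in\mathcal G$ and a bijection $\pi:Q(N)\to\mathrm{SEP}(G(N))$ of the following form. Each coordinate of $\pi(z)$ is either the constant one or a variable $z(v,\alpha)$, and every variable occurs as a coordinate.*

In particular, feasible orientations correspond to tours, and $G(N)$ is subtour-perfect if and only if $Q(N)$ is integral.

For the proof, define a *frame* to be a loopless cubic plane multigraph $F$ with a perfect matching of *fixed* edges. The other edges are *free*. Let $P(F)$ be the set of solutions of (1)–(3) on $F$ with value one on the fixed edges. A *tour of $F$* is required to use every fixed edge.

The free edges form disjoint cycles, which will all be even. The degree equations say precisely that the values along each of these cycles alternate between some number $t$ and $1-t$. We use two families of frames and two operations.

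**The demand frame $D_k$.** For $k\ge1$, draw three concentric cycles, with subscripts taken modulo $k$:

- an inner cycle $a_1b_1\cdots a_kb_k$;
- a middle cycle $c_1d_1p_1q_1\cdots c_kd_kp_kq_k$;
- an outer cycle $r_1s_1\cdots r_ks_k$.

Add the *radial* edges $a_ic_i$, $b_id_i$, $p_ir_i$ and $q_is_i$. The fixed edges are $b_ia_{i+1}$, $d_ip_i$, $q_ic_{i+1}$ and $s_ir_{i+1}$ (see Figure 1). For $z\in[0,1]^k$, the *standard vector* has value $z_i$ on the four radial edges with subscript $i$. It has value $1-z_i$ on the free edges $a_ib_i$, $c_id_i$, $p_iq_i$ and $r_is_i$, and value one on the fixed edges.

```
outer   ===============r-----s===
                       |     |
middle  ===c-----d=====p-----q===
           |     |
inner   ===a-----b===============
```

*Figure 1. One of the $k$ sectors of $D_k$. Double lines are fixed edges.*

**The uniform frame $U_k$.** Draw an outer cycle $u\,r_1s_1\cdots r_ks_k\,w$, a path $u\,p_1q_1\cdots p_kq_k\,w$ inside it, and radial edges $p_ir_i$ and $q_is_i$. The fixed edges are $ur_1$, $s_kw$, the edges $s_ir_{i+1}$ for $i<k$, and all edges $p_iq_i$. The free edges form one cycle of length $4k+2$. For $z\in[0,1]$, the *standard vector* has value $z$ on $uw$ and on the radial edges, $1-z$ on the other free edges, and one on the fixed edges.

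In both frames, the free edge $r_is_i$ is called the $i$th *port*. It lies on the outer cycle, and that cycle continues from each of its ends along a fixed edge.

**Lemma 2.1.** *Every standard vector of $U_k$ is a convex combination of tours. So is every standard vector of $D_k$ with $\sum_i z_i\ge1$.*

*Proof.* In $U_k$, the value $z=0$ gives the union of the paths $ur_1s_1\cdots r_ks_kw$ and $up_1q_1\cdots p_kq_kw$. The value $z=1$ gives the cycle $u\,r_1p_1q_1s_1\cdots r_kp_kq_ks_k\,w$. Both are tours.

For $D_k$, the set $\{z\in[0,1]^k:\sum_i z_i\ge1\}$ is the convex hull of the nonzero 0-1 vectors, so let $z$ be such a vector. Take $i$ with $z_i=1$, and let $j$ be the next subscript in cyclic order with $z_j=1$ (possibly $j=i+k$). The edges of value one contain the following path. It begins $r_i,p_i,d_i,b_i$ and follows the inner cycle to $a_j$. It then passes to $c_j$, follows the middle cycle backwards to $q_i$, passes to $s_i$, and follows the outer cycle to $r_j$. These paths, over all $i$ with $z_i=1$, form a tour. □

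The first operation, *splicing*, takes fixed edges $ab$ and $cd$ of two disjoint frames and replaces them by fixed edges $ac$ and $bd$. Any two tours, one of each frame, combine into a tour of the new frame.

The second operation, *coupling*, is the exclusive-or gadget of Garey et al. [11]. Let $e$ and $f$ be disjoint free edges joined by a curve inside a face. Replace $e$ by a path $g_0g_1\cdots g_5$ and $f$ by a path $h_0h_1\cdots h_5$, both consisting of free edges. Add fixed edges $g_ih_i$, $1\le i\le4$, along the curve, choosing the direction of numbering so that they do not cross.

The *extension* $\hat x$ of a vector $x$ has values $x_e,1-x_e,x_e,1-x_e,x_e$ along the first path, the corresponding values for $f$ along the second, and value one on the new fixed edges. The next lemma shows that the gadget is exact for fractional points as well as for tours.

**Lemma 2.2.** *Let $\hat F$ be obtained from $F$ by coupling $e$ and $f$.*

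(i) *An extension $\hat x$ satisfies* (2) *for both $\{g_1,g_2,h_1,h_2\}$ and $\{g_2,g_3,h_2,h_3\}$ if and only if $x_e+x_f=1$.*

(ii) *If $x\in P(F)$ and $x_e+x_f=1$, then $\hat x\in P(\hat F)$.*

*Proof.* The two cuts in (i) have weights $2(x_e+x_f)$ and $2(2-x_e-x_f)$, which proves (i). For (ii), consider the paths

$$R_e=g_0g_1h_1h_2g_2g_3h_3h_4g_4g_5,\qquad R_f=h_0h_1g_1g_2h_2h_3g_3g_4h_4h_5.$$

Each visits all eight new vertices. Since $x_e+x_f=1$, the vector $\hat x$ arises from $x$ by moving the weight of $e$ onto $R_e$ and the weight of $f$ onto $R_f$. Hence (1) and (3) hold.

A cut that separates two old vertices has at least the weight of the cut it induces in $F$. Any other cut has a shore consisting only of new vertices. Each of the two paths crosses it at least twice, so its weight is at least $2x_e+2x_f=2$. □

*Proof of Theorem 2.1.* The construction has four steps.

1. Replace each node of degree $k$ by a small copy of $D_k$ or $U_k$, according to its type. Assign its links to the ports in cyclic order, so that each link becomes a curve joining two ports.
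2. For each link of a spanning tree of $N$, draw a thin band beside its curve, ending on fixed edges next to the two ports. Choose these bands to be disjoint. For each band in turn, splice the two fixed edges on which it ends, routing the new edges along its sides. Each splice joins two different components. The result is a frame $F_0$ that crosses none of the curves.
3. Couple the two ports of every link. In every demand frame, also couple $c_id_i$ with $p_ir_i$ for each $i$, inside the face of the outer annulus that contains both edges. No edge is coupled twice. Call the resulting frame $F$.
4. The free cycles of $F$ are even, since each replacement of an edge in Step 3 adds four to a length. Colour each of them properly with two colours. Subdivide each fixed edge once if its ends have the same colour, and twice otherwise.

The resulting graph $G(N)$ is simple and belongs to $\mathcal G$.

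We first check that SEP($G(N)$) can be identified with $P(F)$. The degree equations force value one along every subdivided edge. Each cut of $F$ then extends to a cut of $G(N)$ of equal weight. Conversely, a cut of $G(N)$ that separates two vertices of $F$ has at least the weight of the induced cut, and any other cut has weight at least two.

Now let $z\in Q(N)$. Give each frame of Step 1 its standard vector, using the values $z(v,\alpha)$ at its node. By (6), (7) and Lemma 2.1, each of these vectors is a convex combination of tours. Choosing the tours independently and splicing them shows that the resulting vector on $F_0$ is also a convex combination of tours. It therefore lies in $P(F_0)$.

Each pair of edges coupled in Step 3 has total value one, by (5) or by the definition of the standard vector. Repeated use of Lemma 2.2(ii) gives a point $\pi(z)\in P(F)$. Its coordinates have the stated form, because $1-z(v,\alpha)=z(u,\alpha)$ when $\alpha=uv$. Each variable occurs on a radial edge, so $\pi$ is injective.

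Finally, take any point of $P(F)$. By the degree equations, it is the extension of a vector $x$ on $F_0$ that alternates along every free cycle. Lemma 2.2(i) shows that each coupled pair has total value one, since the two cuts used there are unaffected by the other couplings.

Define $z(v,\alpha)$ as the value of the edge $p_ir_i$ next to the port assigned to $(v,\alpha)$. That port has value $1-z(v,\alpha)$, so the couplings of ports give (5). In a uniform frame, alternation makes $x$ standard, which gives (7). In a demand frame, the coupling of $c_id_i$ with $p_ir_i$ makes the four radial values with subscript $i$ equal, so $x$ is again standard. The cut around the inner cycle consists of the edges $a_ic_i$ and $b_id_i$, none of which was altered. Its weight is $2\operatorname{out}(v)$, so (2) gives (6). Thus $z\in Q(N)$, and the given point is $\pi(z)$. □

## 3. Planar formulas and mazes

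We use the following form of satisfiability.

**Definition 3.1.** A *planar formula* is a nonempty conjunction of clauses, each with three literals (repetitions allowed), together with a plane embedding of its variable–clause incidence multigraph. This multigraph must be connected, and the positive occurrences of each variable must be consecutive in the cyclic order around it.

De Berg and Khosravi [5] proved that 3-SAT is NP-complete even when it is given with a crossing-free drawing in which the variables lie on a line, and every clause is either all-positive and above the line or all-negative and below it. It follows that satisfiability of planar formulas is NP-complete. Indeed, short clauses can be padded by repeating a literal. Two components on a common face can be joined by a clause containing a new variable and one literal from each component, with the sign of a neighbouring occurrence.

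For a formula $\psi$, let $K(\psi)$ be its usual linear relaxation. It has a coordinate $\xi_y\in[0,1]$ for each variable $y$. With $\xi_{\bar y}:=1-\xi_y$, the values of the three literals of each clause must sum to at least one.

**Example.** Let $(\lambda_j,\mu_j)$, $j=1,\dots,4$, be the pairs $(y_1,y_2)$, $(y_1,\bar y_2)$, $(\bar y_1,\bar y_2)$, $(\bar y_1,y_2)$, and set

$$\psi_0=\bigwedge_{j=1}^4(\lambda_j\vee\mu_j\vee w_j)\wedge(\lambda_j\vee\mu_j\vee\bar w_j).$$

The two clauses with index $j$ form a 4-cycle with $y_1$ and $y_2$, and $w_j$ can be drawn inside it. Placing these four cycles side by side, in order, shows that $\psi_0$ is a planar formula. It is unsatisfiable. However, each clause has three distinct variables. Thus $K(\psi_0)$ contains the all-$\frac12$ vector, and also every vector obtained from it by changing one coordinate to 0 or 1.

We now encode a formula as a path problem with forbidden pairs, of the kind introduced by Gabow et al. [10]. We need the pairs themselves to be drawn without crossings.

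**Definition 3.2.** A *maze* is a loopless plane multigraph with two distinct nodes $s,t$ on its outer face. Its links are divided into *tracks* and *conflicts*, and the tracks form a simple connected spanning subgraph. An $s$–$t$ path of tracks is *clear* if no conflict joins two of its nodes.

**Lemma 3.1.** *Given a planar formula $\varphi$, one can construct in polynomial time a maze $M(\varphi)$, with at least one conflict, that has a clear path if and only if $\varphi$ is satisfiable.*

*Proof.* The maze is assembled from *cells*. Each cell has an entrance $i$, an exit $o$ and some *contacts*, all on its boundary. A *route* through a cell is an $i$–$o$ path of tracks that does not contain both ends of a conflict of the cell.

A *two-way cell* is a cycle of tracks $i\,u\,o\,u'$, with contacts $u$ and $u'$. Each route meets exactly one contact, and either can be chosen.

A *three-way cell* has a boundary cycle of tracks $i\,u_1\,o\,u_3\,m\,u_2$, with contacts $u_1,u_2,u_3$. Inside it lie a path of tracks $i\,w\,m\,w'\,o$ and a conflict $ww'$. The routes are

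$$i\,u_1\,o,\qquad i\,u_2\,m\,w'\,o,\qquad i\,w\,m\,u_3\,o,\qquad i\,u_2\,m\,u_3\,o.$$

Thus every route meets a contact, and each contact is the only one met by some route.

In the drawing of $\varphi$, replace each variable by a two-way cell. Attach its positive occurrences to one contact, labelled *false*, and its negative occurrences to the other, labelled *true*. Definition 3.1 allows this to be done without crossings. Replace each clause by a three-way cell, with one occurrence attached to each contact. The edges of the incidence graph become conflicts. By construction, $\varphi$ is satisfiable if and only if one can choose a route in every cell so that no conflict has both ends on chosen routes.

Next, draw a simple curve that starts and ends in the outer face and passes once through each cell, from entrance to exit. Between cells, it may cross conflicts. Polynomially many crossings suffice. To see this, draw the incidence graph with at most one bend per edge and with all vertices and bends at distinct heights. Let the curve sweep back and forth along the horizontal lines through the vertices, turning outside the drawing. In a small annulus around each cell, divert it to the entrance and the exit. Each line and each diversion crosses each edge a bounded number of times.

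At every crossing, place a new two-way cell on the curve, cut the conflict there, and attach its two halves to the two contacts. The pieces of the curve outside the cells become tracks, and its ends become $s$ and $t$. This defines $M(\varphi)$. The tracks join the cells in series, so a clear path is a choice of routes that respects all conflicts between cells.

An original conflict $uv$ that was crossed $r\ge1$ times has become a sequence of conflicts

$$uv_1,\quad v_1'v_2,\quad\dots,\quad v_{r-1}'v_r,\quad v_r'v,$$

where $v_j$ and $v_j'$ are the contacts of its $j$th new cell. A clear path through $u$ avoids $v_1$, hence contains $v_1'$, hence avoids $v_2$, and so on. It therefore avoids $v$. Conversely, if the routes in the original cells avoid $u$, we can choose all the $v_j$, and if they avoid $v$, we can choose all the $v_j'$. So the sequence imposes exactly the same restriction as the conflict $uv$. □

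## 4. Locks

Let $\varphi$ and $\psi$ be planar formulas. The *lock* of $\varphi$ is obtained from $M(\varphi)$ by replacing every conflict by two parallel links and making every node a demand node.

The network $N(\varphi,\psi)$ consists of the following.

- For each variable $y$ of $\psi$, there are two uniform nodes $y$ and $\bar y$, joined by a link.
- For each clause $C$ of $\psi$, there is a demand node $C$.
- For each occurrence of a literal $\lambda$ in a clause $C$, there is a separate copy of the lock. An *entry link* joins $\lambda$ to its node $s$, and an *exit link* joins its node $t$ to $C$.

This network is connected and plane, by Definition 3.1 and because $s$ and $t$ lie on the outer face of the lock. Let $G(\varphi,\psi)\in\mathcal G$ be the graph that Theorem 2.1 associates with it.

The graph $G(\varphi,\psi)$ is always Hamiltonian. To obtain a feasible orientation, make each $y$ a source and each $\bar y$ a sink, and direct all exit links away from the clauses. Each lock is connected and contains a cycle, so its own links can be oriented without a sink.

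The next lemma rests on the fact that a path of fractional values is rigid only if all the covering constraints along it are tight at once. This mechanism also underlies the reduction of Ding et al. [6]. Here it serves to insulate the clauses of $\psi$ from the variables.

**Lemma 4.1.** *If $\varphi$ is unsatisfiable, then $G(\varphi,\psi)$ is subtour-perfect for every $\psi$.*

*Proof.* By Theorem 2.1, it suffices to show that every vertex $z$ of $Q(N(\varphi,\psi))$ is integral. Call a link *fractional* if its two variables are fractional, and call a demand node $v$ *tight* if $\operatorname{out}(v)=1$. A tight node cannot meet exactly one fractional link.

To *push* $\varepsilon$ along a path or cycle $v_0,\alpha_1,v_1,\alpha_2,\dots$ is to add $\varepsilon$ to each $z(v_{j-1},\alpha_j)$ and subtract it from each $z(v_j,\alpha_j)$. This preserves (5), and it preserves $\operatorname{out}(v)$ at every inner node. If the links are fractional, it also preserves nonnegativity for small $\varepsilon$ of either sign. Since $z$ is a vertex, no nonzero perturbation is feasible with both signs.

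It follows at once that the fractional links between demand nodes form a forest. (Two parallel links count as a cycle.)

*Claim.* If an entry link is fractional, then it begins a path of fractional links that continues inside its lock and ends at a node of the lock that is not tight.

*Proof of Claim.* Start at the literal and follow the entry link. Whenever the current node is a tight node of the lock, leave it by a different fractional link. By the forest property, no node is repeated. So the walk either ends as claimed or leaves by the exit link.

In the latter case, it contains an $s$–$t$ path $R$ in the lock. Every node of $R$ is tight and has fractional links to two different neighbours. Suppose that a conflict joins two nodes $u,v$ of $R$. By (5), its two parallel links contribute exactly two to $\operatorname{out}(u)+\operatorname{out}(v)=2$. Hence $z(u,\alpha)=0$ for every other link $\alpha$ at $u$. All fractional links at $u$ then lead to $v$, a contradiction.

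Thus no conflict joins two nodes of $R$. In particular, $R$ consists of tracks, and it is clear. This contradicts Lemma 3.1 and proves the claim.

Suppose now that some link at $y$ or $\bar y$ is fractional. By (5) and (7), all links at these two nodes are fractional. Push $\varepsilon$ along the link from $y$ to $\bar y$, and along the path of the claim for each entry link at $y$. Push $-\varepsilon$ along the path of the claim for each entry link at $\bar y$. These paths lie in different locks. The equations (7) are preserved, and $\operatorname{out}(v)$ is unchanged at every tight node. The perturbation is therefore feasible with both signs, a contradiction.

So all fractional links join demand nodes, and they form a forest. If there are any, take a path between two leaves of this forest. Neither leaf is tight, and pushing along the path gives a final contradiction. □

A clear path, in contrast, allows us to turn every lock into a direct connection between a literal and a clause.

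**Lemma 4.2.** *Given $\varphi$, $\psi$ and a clear path in $M(\varphi)$, one can compute in polynomial time a spanning subgraph $H$ of $G=G(\varphi,\psi)$, and an affine map $\theta$ with integer coefficients and constant terms, such that:*

(i) *for every $\xi\in K(\psi)$, the point $\theta(\xi)$ lies in* SEP($G$) *and vanishes on the edges outside $H$;*

(ii) *$H$ is Hamiltonian if and only if $\psi$ is satisfiable.*

*Proof.* Among the $s$–$t$ paths of tracks that use only nodes of the given path, let $R$ be a shortest one. Then no link of the lock outside $R$ joins two nodes of $R$.

Orient the links of the lock outside $R$ as follows. Extend $R$ to a spanning tree, and direct the added links towards $R$. Direct every remaining link with an end on $R$ into that end, and orient the rest arbitrarily. Now every node off $R$ has an outgoing link, and none of the oriented links leaves a node of $R$.

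Use this partial orientation in every copy of the lock. Imposing it amounts to setting certain variables $z(v,\alpha)$ to zero. Let $H$ be obtained from $G$ by deleting the edges whose coordinates under $\pi$ are these variables. By Theorem 2.1, the tours of $H$ correspond to the feasible orientations that extend the partial one.

For each occurrence of $\lambda$ in $C$, the entry link, the copy of $R$ and the exit link form an unoriented path between $\lambda$ and $C$. Given $\xi\in K(\psi)$, direct every link of this path towards $\lambda$ to the extent $\xi_\lambda$, and towards $C$ to the extent $1-\xi_\lambda$. Direct each link $y\bar y$ towards $y$ to the extent $\xi_y$, and towards $\bar y$ to the extent $1-\xi_y$.

All variables at a literal node $\lambda$ now equal $1-\xi_\lambda$. Every node $v$ on a copy of $R$ has $\operatorname{out}(v)=1$. At a clause $C$, the value $\operatorname{out}(C)$ is the sum of the values of its literals, which is at least one. We thus have a point of $Q(N(\varphi,\psi))$, and we let $\theta(\xi)$ be its image under $\pi$. This proves (i).

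If $\xi$ is a satisfying assignment, then $\theta(\xi)$ is integral and hence a tour of $H$. Conversely, take a feasible orientation extending the partial one. For each variable, exactly one of the nodes $y,\bar y$ is a sink. Declare that literal true. Every clause has an outgoing exit link. The nodes of the corresponding copy of $R$ each need an outgoing link, which forces the whole path to be directed towards the literal. That literal is therefore a sink, and the clause is satisfied. □

## 5. Recognition

For Theorem 1.1, we fix $\psi$ and vary $\varphi$. The rounding argument in the proof is that of Chvátal et al. [4].

*Proof of Theorem 1.1.* By the separation algorithm of [8] and the results of Grötschel et al. [12, Chapter 6], the vertices of S($G$) have polynomial encoding length, and one can test in polynomial time whether a given point is a vertex. A fractional vertex is therefore a certificate that $G$ is not S-perfect. So the problem is in coNP.

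Given $\varphi$, let $G=G(\varphi,\psi_0)$, where $\psi_0$ is the formula of the example in §3. This is a Hamiltonian graph in $\mathcal G$. If $\varphi$ is unsatisfiable, then SEP($G$) = STSP($G$) by Lemma 4.1.

If $\varphi$ is satisfiable, take $H$ and $\theta$ from Lemma 4.2, and let $x^*=\theta(\frac12,\dots,\frac12)$. This point vanishes outside $H$, and $H$ has no tour because $\psi_0$ is unsatisfiable. Hence $x^*\notin\mathrm{STSP}(G)$.

It remains to show that $x^*\in\mathrm{SEP}(G)'$. Let $cx\le\gamma$ be valid for SEP($G$), with $c$ integral. The affine function $f(\xi)=c\,\theta(\xi)$ has integer coefficients and constant term, and it is at most $\gamma$ on $K(\psi_0)$.

If $cx^*$ is an integer, then $cx^*\le\lfloor\gamma\rfloor$. Otherwise, $cx^*+\frac12$ is an integer, and some variable has a nonzero coefficient in $f$. Changing that coordinate from $\frac12$ to 0 or 1, as appropriate, increases $f$ by at least $\frac12$ without leaving $K(\psi_0)$. So $cx^*+\frac12\le\gamma$, and again $cx^*\le\lfloor\gamma\rfloor$.

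By (4), it follows that $G$ is S-perfect if and only if $\varphi$ is unsatisfiable. □

For Theorem 1.2, we vary both formulas. The difficulty is that we have no control over which graphs $G(\varphi,\psi)$ belong to $\mathcal C$ when $\varphi$ is satisfiable. We use a standard consequence of the minimax theorem (see Lipton and Young [17]), in a manner similar to Ko's proof [15] that P-selective sets have small circuits.

**Lemma 5.1.** *A nonempty 0-1 matrix with at most $2^m$ rows and at most $2^m$ columns has at least one of the following:*

(a) *a set of at most $m+1$ rows such that every column has a 1 in one of them;*

(b) *a set of at most $m+1$ columns such that every row has a 0 in one of them.*

*Proof.* By the minimax theorem, either some distribution on the rows gives a 1 with probability at least $\frac12$ in every column, or some distribution on the columns gives a 0 with probability at least $\frac12$ in every row. Draw $m+1$ independent samples from this distribution. They fail to have the required property with probability at most $2^m2^{-(m+1)}<1$. □

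*Proof of Theorem 1.2.* Fix an input length $m$. Let $X$ be the set of planar formulas encoded by $m$ bits, and let $Y\subseteq X$ be the set of satisfiable ones. We describe advice of polynomial length that depends only on $m$. If $Y$ is empty, the advice says so.

Otherwise, form the matrix with rows $\varphi\in Y$ and columns $\psi\in X$ whose entry is 1 precisely when $G(\varphi,\psi)\in\mathcal C$. The advice records a case of Lemma 5.1 that holds, together with the following data.

*Case* (a). The advice lists the rows $\varphi_j$, with a clear path in each maze $M(\varphi_j)$. For any input $\psi\in X$, at least one graph $G(\varphi_j,\psi)$ belongs to $\mathcal C$. In that graph, give cost zero to the edges of the subgraph $H$ of Lemma 4.2, and cost one to the others. Then $\psi$ is satisfiable if and only if there is a tour of cost zero. The STSP algorithm for $\mathcal C$ decides this.

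*Case* (b). The advice lists the columns $\psi_j$. Let $\varphi\in X$ be the input. If $\varphi$ is unsatisfiable, then all the graphs $G(\varphi,\psi_j)$ belong to $\mathcal C$, by Lemma 4.1. If $\varphi$ is satisfiable, then at least one of them does not, by the choice of the columns.

If membership in $\mathcal C$ is in P, we can find a suitable $j$ in case (a), and test all the graphs in case (b). Satisfiability of planar formulas is then in P/poly, which proves (i).

If membership is in NP, then unsatisfiability has short certificates, given the advice. In case (a), the certificate is an index $j$ and a proof that $G(\varphi_j,\psi)\in\mathcal C$, after which the verifier runs the STSP algorithm. In case (b), it consists of proofs that all the graphs $G(\varphi,\psi_j)$ belong to $\mathcal C$. A coNP-complete problem thus lies in NP/poly, which proves (ii). □

*Proof of Corollary 1.1.* Let $\mathcal C$ be the set of graphs in question. It contains all subtour-perfect graphs. In the proof of Theorem 1.2(ii), the STSP algorithm was used only to confirm that a spanning subgraph $H$ of a graph $G\in\mathcal C$ has no tour. A short certificate of this fact serves equally well.

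Since $G\in\mathcal C$, the subgraph $H$ has no tour exactly when the following system is infeasible: the constraints (1)–(3), the inequalities of the given class, and $x_e\le0$ for each edge $e$ outside $H$. By Helly's theorem, some $|E|+1$ or fewer of these constraints are then already infeasible. These constraints and their membership proofs form a certificate, which can be checked by linear programming. □

## 6. Concluding remarks

We have shown that the S-perfect graphs are coNP-complete to recognize and that, unless NP ⊆ P/poly, they lie in no polynomially recognizable class on which the STSP is polynomially solvable. The degree bound in these results is best possible, since every graph of maximum degree two is subtour-perfect.

It is essential to Theorem 1.2 that the graph be accepted before the costs are known. If a graph and a cost vector are given together, one can compute an optimal vertex of S($G$), and accept if it is integral or if S($G$) is empty. This procedure accepts every instance on an S-perfect graph and solves every instance that it accepts. The hard task is to recognize a graph for which a method will succeed with *all* costs.

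Two questions remain open. Can the assumption in Theorem 1.2(i) be weakened to P ≠ NP? And does the hardness persist for 3-connected graphs? Our construction uses vertices of degree two to force edges into the tour, so it leaves room for a structural description of, for example, the S-perfect 3-connected cubic graphs.

## Appendix

*Proof of Theorem 1.3.* Let $\varphi$ and $\psi$ be planar formulas. Since vertex cover is NP-complete, we can compute from $\psi$ a graph $W$ and an integer $k$ such that $\psi$ is satisfiable if and only if the vertex cover number $\tau(W)$ is at most $k$.

Let $B$ be the bipartite graph obtained from the lock of $\varphi$ by subdividing every link once. Take a copy $B_{uv}$ of $B$ for each edge $uv$ of $W$. The matrix $A(\varphi,\psi)$ is the vertex–edge incidence matrix of the union of these copies, with an additional column $y_u$ for each vertex $u$ of $W$. For each edge $uv$, column $y_u$ has a 1 in row $s$ of $B_{uv}$, and column $y_v$ has a 1 in row $t$ of $B_{uv}$. The other entries of these columns are zero.

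We prove analogues of Lemmas 4.1 and 4.2.

*Claim 1.* If $\varphi$ is unsatisfiable, then $A=A(\varphi,\psi)$ is ideal.

*Claim 2.* Given a clear path in $M(\varphi)$, one can compute 0-1 costs and a number $k'$ in polynomial time, such that $A$ has a cover of cost at most $k'$ if and only if $\psi$ is satisfiable.

*Proof of Claim 1.* Take a vertex of $\{w\ge0:Aw\ge\mathbf 1\}$. A tight row cannot meet exactly one fractional column. Moreover, the fractional edges form a forest, since every cycle of $B$ is even and could be perturbed alternately by $\pm\varepsilon$.

Suppose that $y_u$ is fractional. In each copy of $B$ that this column meets, start at the row it meets. While the current row is tight, follow an unused fractional edge if there is one. The walk is a path. It ends either at a row that is not tight, or at the opposite terminal, which is then tight and has a fractional column $y_v$.

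In the latter case, we have an $s$–$t$ path of tight rows. Each of these rows meets two fractional columns of the walk, where we count $y_u$ and $y_v$ as its first and last columns. Suppose that a conflict joins two nodes $p,q$ of the path, and let $g,g'$ be the vertices subdividing its two links. Rows $g$ and $g'$ force total weight at least two on the edges $pg,gq,pg',g'q$. Since rows $p$ and $q$ are tight, every other column meeting them has value zero. The path must then use all four edges, which is impossible because they form a cycle. So the path gives a clear path in $M(\varphi)$, contrary to Lemma 3.1.

All the walks therefore end at rows that are not tight. Add $\varepsilon$ to $y_u$, and add $-\varepsilon,+\varepsilon,\dots$ along each walk. This is feasible for small $\varepsilon$ of either sign, a contradiction. Hence all the $y_u$ are integral. If some edge is fractional, an alternating perturbation along a path between two leaves of the forest gives another contradiction.

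*Proof of Claim 2.* Shorten the clear path to $R$ as in Lemma 4.2, and let $r$ be its number of links. In each copy of $B$, it becomes a path with $2r$ edges and $2r+1$ vertices. Call the rows of these vertices *active*. Give cost one to the columns that meet an active row, and cost zero to all others.

No link outside $R$ has both ends on $R$, so every inactive row is covered by a column of cost zero. An edge outside the paths covers at most one active row, and for that purpose it can be replaced by an edge of a path. We may therefore cover the active rows using only path edges and columns $y_u$.

In $B_{uv}$, the active rows require that we choose at least one of every two consecutive columns in the sequence $y_u,e_1,\dots,e_{2r},y_v$, where $e_1,\dots,e_{2r}$ are the path edges. This is the vertex cover problem for $W$ with every edge subdivided $2r$ times. Subdividing an edge twice increases the vertex cover number by exactly one. So the optimal cost is $\tau(W)+r|E(W)|$, and we take $k'=k+r|E(W)|$.

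The proof of Theorem 1.2 now applies with $A(\varphi,\psi)$ in place of $G(\varphi,\psi)$, and with the two claims in place of Lemmas 4.1 and 4.2. □
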